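# How Much Redundancy Makes Fragmentation Free? Minimax Laws for Context Deficit and Phase Ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

Writing each source symbol as $M$ smaller fragments is lossless, yet it can raise the best log-loss attainable with a finite window. Fesharaki, Rami and Tchamkerten split this gap, for a given fragmentation map, into a context deficit and a phase ambiguity. We ask how much of the gap survives the best choice of map.

Consider order-$k$ Markov sources on $n$ symbols, $q$-ary fragments, a window spanning $w$ symbols, and maps with $r$ bits of redundancy per symbol. For $w\le k$, the minimax gap is $(\log n-r)_+$ up to an additive $O(\log M+\log q)$. For $w>k$, it is $(1+o(1))(\log M-r)/(w-k)$ as the numerator and denominator grow. It vanishes for long windows if and only if $n$ is at most the number of Lyndon words of length $M$. We also determine exactly, for every $q$, $M$ and $D\le M/2$, the largest block code under which no sequence can be read in more than $D$ frames. The case $D=1$ is the classical theorem on codes with bounded synchronization delay. The general case gives an exact formula for the minimax cumulative gap.

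## 1 Introduction

A byte-level or bit-level model sees each unit of its input as several fragments. Fesharaki et al. (2026) showed that this has a cost even for an optimal predictor whose window is lengthened in proportion. The window may cut off part of the oldest symbol, and it may not reveal where symbols begin.

Their theorem is an identity for one source and one fragmentation map. The map, however, is a design choice. A designer can relabel the symbols, and can spend unused codewords on markers or repetition. A large gap might therefore reflect a poor code rather than the size of the units. This leads to our question:

> **How small can the best fragmentation map make the gap?**

We give constructions, together with lower bounds that hold for every map. Our contributions are the following.

- **Short windows.** When the window does not exceed the Markov order, each redundant bit removes one bit of the gap, up to a logarithmic error. Removing the whole gap takes a code of rate about $1/2$, even if the designer knows the source.
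- **Long windows.** When the window exceeds the Markov order, we find the exact alphabet size at which the gap becomes unavoidable. Beyond it, we find the asymptotic minimax gap with its leading constant.
- **Codes with few frames.** We find the largest code that determines the phase up to $D$ candidates, for all $D\le M/2$. This yields the minimax cumulative gap with no error term.

### 1.1 Related Work

The model and the two-term decomposition are due to Fesharaki et al. (2026), who do not optimize over maps. Rajaraman et al. (2024) analyze tokenization on Markov sources. Gigant et al. (2026) and Lee et al. (2026) study the difference between byte and subword models experimentally.

The description of excess prediction loss as information gained about a hidden phase goes back at least to Crutchfield and Feldman (2003). Sharan et al. (2018) bound the error of a finite window by a mutual information divided by its length. Applied to the phase, their averaging argument bounds the gap by $(\log M)/(w-k-1)$ for every map. We use the same argument and determine how far code design can lower the numerator.

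Codes that determine the phase uniquely are classical. Golomb et al. (1958) bounded the size of comma-free codes by the number of Lyndon words, and Eastman (1965) attained the bound for odd lengths. If any finite delay is allowed, it is attained for all lengths (Eastman and Even, 1964; Golomb and Gordon, 1965). At the other extreme, excluding just one frame is the problem of minimum unavoidable sets (Mykkeltveit, 1972; Champarnaud et al., 2004). These are the cases $D=1$ and $D=M-1$ of our extremal problem. To our knowledge, the cases $2\le D\le M/2$ are new. Other relaxations restrict the shifts or overlaps to be excluded (Ahlswede et al., 2008; Blackburn et al., 2022).

Our constructions borrow Mykkeltveit's embedding of words in the complex plane, the prefix markers of Gilbert (1960), and the local-minimum markers used in sequence sketching (Edgar, 2021).

## 2 Background

Let $\{Y_i\}$ be a stationary ergodic Markov source of order at most $k$, with $k\ge1$, on an alphabet $\mathcal Y$ of size $n\ge2$. Write $h$ for its entropy rate. Let $\mathcal X=\{0,\dots,q-1\}$, where $q,M\ge2$ and $n\le q^M$.

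A *fragmentation map* is an injection $\varphi:\mathcal Y\to\mathcal X^M$, and its image $C$ is its *code*. The fragments are $X_{M(i-1)+\theta}=\varphi(Y_i)_\theta$, where $\theta\in\{1,\dots,M\}$ is the *phase*. The *redundancy* is
$$r:=M\log q-\log n .$$

### 2.1 The Fragmentation Gap

Let $\Theta$ be a uniform phase independent of the source, and let $W_N:=X_{\Theta-N}^{\Theta-1}$. In bits per source symbol, the optimal losses with a window of $w$ symbols and of $N$ fragments are
$$\mathcal L_Y(w)=H(Y_1\mid Y_{1-w}^0),\qquad \mathcal L_X^{\rm frag}(N)=M\,H(X_\Theta\mid W_N).$$
The *gap* is $G_w(\varphi,Y):=\mathcal L_X^{\rm frag}(Mw)-\mathcal L_Y(w)$. Theorem 3.1 of Fesharaki et al. (2026) states that
$$G_w=\underbrace{\sum_{\theta=2}^M I\big(X_\theta;X_{1-Mw}^{\theta-Mw-1}\mid X_{\theta-Mw}^{\theta-1}\big)}_{\text{context deficit}}+\underbrace{M\,I(\Theta;X_\Theta\mid W_{Mw})}_{\text{phase ambiguity}},\tag{1}$$
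and that the first term is zero when $w>k$. Identity (1) uses only the chain rule, so $G_w\ge0$ for every stationary source. We study the *minimax gap*
$$G^*(k,w):=\min_\varphi\ \sup_Y\ G_w(\varphi,Y),$$
with $n,q,M$ given and $Y$ ranging over the sources above.

**Notation.** Logarithms are binary, and $x_+=\max(x,0)$. The left rotation of a word $u$ is $\sigma u$. A word is *primitive* if its rotations are distinct. We write $\lambda_q(P)$ for the number of rotation classes of primitive words of length $P$, which is the number of Lyndon words of that length. For $P\mid M$, the set $\mathcal X^M$ has exactly $\lambda_q(P)$ rotation classes of size $P$.

## 3 Can Redundancy Replace Missing Context?

We start with $w\le k$, where the window truncates a symbol that may still matter.

**Example.** Write the digits of each symbol twice, and suppose the phase is known. While the first copy of a new symbol is predicted, the second copy of the oldest symbol is still visible. The second copy of the new symbol costs nothing to predict. The context deficit is therefore zero.

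Repetition looks wasteful, but the next result shows that it is essentially optimal. The proof is in Appendix A.2.

> **Theorem 3.1 (Short windows).** Let $1\le w\le k$ and $\kappa:=2\log M+18\log q$. Then
> $$(\log n-r-\kappa)_+\ \le\ G^*(k,w)\ \le\ (\log n-r+\kappa)_+ .$$
> One map satisfies the upper bound for all sources and all $w\ge1$. For each $w$, one source forces the lower bound for all maps.

**Proof idea.** The code repeats as many digits as fit and adds a marker. For the converse, give each symbol somewhat more than $2^r$ random successors, so that the entropy rate is about $r$. The visible suffix of one codeword and the prefix of its successor take at most $q^{M+1}$ joint values. There are many more transitions than this, which makes the two parts nearly independent under every labeling.

**Interpretation.** With no redundancy and large $M$, there is a source of entropy rate $O(\log M+\log q)$ that looks almost uniformly random to the fragment predictor under every map. In this regime the gap is caused by the size of the units.

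## 4 When Can Phase Ambiguity Be Designed Away?

For $w>k$ only phase ambiguity remains. We first ask how many phases a code must leave possible.

> **Definition 4.1 (Phase degree).** Let $C\subseteq\mathcal X^M$ and $x\in\mathcal X^{\mathbb Z}$. A residue $\theta\in\mathbb Z_M$ is a *frame* of $x$ if $x_t^{t+M-1}\in C$ for all $t\equiv\theta \pmod M$. The *phase degree* $\deg C$ is the largest number of frames of any sequence.

**Example.** For $M=2$, the code $\{ab:a>b\}$ has degree one, because a sequence with two frames would decrease forever. Any larger code contains a word $aa$ or a pair $ab,ba$, and so has degree two.

In general, the periodic sequence $\cdots uuu\cdots$ has
$$m_C(u):=\#\{j\in\mathbb Z_M:\sigma^ju\in C\}$$
frames. If the class of $u$ has size $P$, each codeword in it contributes $M/P$ to this count. Hence
$$\max_u m_C(u)\le D\quad\Longrightarrow\quad |C|\le B(D):=\sum_{P\mid M}\lambda_q(P)\Big\lfloor \frac{DP}{M}\Big\rfloor .\tag{2}$$
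This bound uses only sequences of period $M$. Nevertheless, it is attained.

> **Theorem 4.1 (Largest codes of given phase degree).** For all $q,M\ge2$ and all integers $1\le D\le M/2$, the largest code $C\subseteq\mathcal X^M$ with $\deg C\le D$ has exactly $B(D)$ words.

The formula is trivial for $D=M$, and it is known for $D=M-1$. Indeed, there is a set with one word from each rotation class that contains a subword of every infinite sequence (Mykkeltveit, 1972; Champarnaud et al., 2004). Its complement has $B(M-1)$ words and degree at most $M-1$.

**Proof idea.** Add up, as integer vectors, the blocks of a periodic sequence in one frame. Changing the frame only rotates this sum. If the first Fourier coefficient of every codeword lies in a convex sector of angle $2\pi D/M$, so does that of the sum, and at most $D$ frames are possible. Most of the work concerns words whose first Fourier coefficient vanishes. See Appendix A.3.

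Since $B(1)=\lambda_q(M)$, the phase can be made unambiguous exactly when $n\le\lambda_q(M)$. A predictor does not always need to know the phase. Even so, this is also the threshold for prediction (Appendix A.4).

> **Theorem 4.2 (Threshold).** If $n\le\lambda_q(M)$, then $G^*(k,w)=0$ for all sufficiently large $w$, and for every $w>k$ when $M$ is odd. If $n>\lambda_q(M)$, then $G^*(k,w)\ge 1/(20w)$ for every $w>k$.

**Beyond the threshold.** Put $\Delta:=nM/q^M$. This is the average of $m_C(u)$ over $u\in\mathcal X^M$, and $\log\Delta=\log M-r$.

> **Theorem 4.3 (Long windows).**
>
> (a) For $w\ge k+2$,
> $$G^*(k,w)\le\frac{\log(1+\Delta)+3}{w-k-1}.$$
> (b) There is an absolute constant $\Delta_0$ such that, for $\Delta\ge\Delta_0$ and $w>k$,
> $$G^*(k,w)\ge\frac{\log\Delta-7(\log\Delta)^{2/3}}{w-k+1}.$$
> (c) For each $w\ge2$, there is one first-order source on which every map has
> $$G_w\ge\frac{\log\Delta-\log(r+3)-3}{e\,w}.$$

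Parts (a) and (b) give
$$G^*(k,w)=(1+o(1))\,\frac{\log M-r}{w-k}$$
as $\log M-r\to\infty$ and $w-k\to\infty$, uniformly in all other parameters. Part (c) applies even to maps designed for the source.

**Proof idea.** For (a), a marker that may sit in about $\Delta$ positions leaves $O(\Delta)$ candidate phases. For (b), we show that every code contains many freely concatenable words that can be read in a common set of $\Omega(\Delta)$ frames. The source picks one of these frames and leaks random parities of its index. The leak is tuned so that the predictor is still learning the frame at the end of its window. See Appendix A.5.

**The cumulative gap.** Suppose a predictor starts at a random fragment and keeps everything it has seen. Its total expected excess loss after the first $N$ fragments is
$$A_N(\varphi,Y):=\frac1M\sum_{j\ge N}\big(\mathcal L_X^{\rm frag}(j)-h\big).$$
Theorem 4.1 determines the minimax value of this quantity (Appendix A.6).

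> **Theorem 4.4 (Cumulative gap).** Let $D_n:=\min\{D:B(D)\ge n\}$. If $D_n\le M/2$ or $D_n\ge M-1$, then for all sufficiently large $N$,
> $$\min_\varphi\sup_Y A_N(\varphi,Y)=\log D_n .$$
> In the remaining cases the value lies in $[\log D_n,\ \log D_n+1)$.

**Implication for byte encodings.** For bytes, $\lambda_{256}(2)=32{,}640$ and $\lambda_{256}(3)=5{,}592{,}320$. Thus all Unicode code points can be written in three bytes with zero gap whenever $w>k$. A vocabulary of $32{,}000$ symbols has a two-byte code with zero gap for long windows, while a vocabulary of $50{,}000$ has none. In general, about $\log M$ redundant bits remove the gap for long windows, compared with about $\log n$ for short ones.

## 5 Open Questions and Limitations

We do not know whether $B(D)$ is attained for $M/2<D<M-1$, where the sector is no longer convex. Theorem 4.3 has no matching upper bound at $w=k+1$. For maps that depend on the source, part (c) does not settle the leading constant or the dependence on $k$.

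Theorem 3.1 is informative only for fairly large $M$, and Theorem 4.3(b) is asymptotic. The other long-window results apply at every block length. All results concern fixed-length maps and optimal predictors, so they say nothing about which codes a Transformer learns most easily.

## 6 Conclusion

Both parts of the fragmentation gap can be removed by redundancy, at very different prices. Removing the context deficit requires roughly doubling the representation. Removing phase ambiguity requires about $\log M$ bits per symbol. With less redundancy, the best achievable worst-case gap is, to leading order, proportional to the number of bits that are missing.

## A Proof of Theorems

### A.1 Preliminaries

**Lemma A.1.** Let $Y$ be a stationary order-$k$ Markov source, not necessarily ergodic. For each $w$, there are ergodic order-$k$ sources whose gaps converge to $G_w(\varphi,Y)$ for all $\varphi$ simultaneously.

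*Proof.* Mix the law of $Y_0^k$ with the uniform law, with weight $\varepsilon$ on the latter. The mixture has equal left and right $k$-marginals, so it defines a stationary chain with positive transition probabilities. As $\varepsilon\to0$, the probability of each string in the support of $Y$ converges to its probability under $Y$. Hence all finite-dimensional laws converge. The gap is continuous in the law of $w+1$ consecutive symbols, and there are finitely many maps. ∎

Define $F(N):=H(\Theta\mid W_N)$ and $F(\infty):=\lim_N F(N)$.

**Lemma A.2.** For $N\ge M(k+1)$,
$$\mathcal L_X^{\rm frag}(N)-h=M\big(F(N)-F(N+1)\big),\qquad A_N=F(N)-F(\infty).$$
Moreover, $F(N)\le\log\deg C$ for all $N$ beyond a bound that depends only on $C$.

*Proof.* The window contains $k$ complete symbols and the prefix of the current one. Therefore $M\,H(X_\Theta\mid W_N,\Theta)=h$, and the excess loss is $M\,I(\Theta;X_\Theta\mid W_N)$. The law of $X$ is invariant under shifts by $M$, so $H(\Theta\mid W_N,X_\Theta)=F(N+1)$. This gives the first identity, and summing gives the second.

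Call a residue consistent with a finite word if all complete blocks at that residue lie in $C$. If arbitrarily long words had more than $\deg C$ consistent residues, compactness would give a bi-infinite sequence with more than $\deg C$ frames. ∎

### A.2 Proof of Theorem 3.1

**Upper bound.** Put
$$s=\lceil\log_q 2M\rceil,\qquad \ell=\lceil\log_q n\rceil+2,\qquad M'=M-s-4 .$$
By a union bound, at least half of the words of any length $j\le M$ avoid $0^s$.

Suppose $M'\ge\ell$. Let $a=\min(\ell,M'-\ell)$ and $b=\ell-a=(2\ell-M')_+$. Use codewords
$$0^s\,1\,u\,1\,v\,1\,u\,1,\qquad u\in\mathcal X^a,\ v\in\mathcal X^b\ \text{ both avoiding }0^s,$$
padded with ones to length $M$. They fit because $2a+b\le M'$, and there are at least $q^\ell/4\ge n$ of them.

In a concatenation of codewords, $0^s$ occurs only as the initial marker. Any $M$ consecutive fragments either contain a whole marker or end inside one. In the second case, the number of trailing zeros gives the phase. So the phase ambiguity in (1) is zero.

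Now consider the context deficit at phase $\theta$. If $\theta$ precedes the field $v$, the visible part of $\varphi(Y_{1-w})$ contains $v$ and the second copy of $u$, and these determine the missing part. If $\theta$ follows $v$, then $X_\theta$ is determined by $X_1^{\theta-1}$. Only $b$ terms remain, so $G_w\le b\log q$.

If $M'<\ell$, any map has $G_w\le M\log q$, and $M<2\ell-M+2s+8$. In both cases
$$G_w\le(2\ell-M+2s+8)_+\log q\le(\log n-r+\kappa)_+ .$$

**Lower bound.** Put $Q=q^{M+1}$, $J=\lceil16M^2qQ/n\rceil$ and $N=nJ$. Then $16M^2qQ\le N<32M^2qQ$, and
$$\log(N+1)\le5+2\log M+(M+2)\log q\le5Mq .$$
Let $y_1,\dots,y_N$ list every symbol $J$ times. Let $y'_1,\dots,y'_N$ be a uniformly random rearrangement of this list. Let $(U,U')$ have the empirical law $\mu$ of the pairs $(y_i,y_i')$. Both marginals are uniform, and $H(U'\mid U)\le\log J$.

Fix $\varphi$ and $\theta$. Put $f(y)=\varphi(y)_\theta^M$ and $g(y)=\varphi(y)_1^\theta$. The product of their range sizes is at most $Q$. We use three standard type estimates (Csiszár and Körner, 2011, Chapter 2):

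- The sequence $(g(y_i'))_i$ is uniform on a type class of size at least $(N+1)^{-Q}2^{NH(g(U'))}$.
- It has at most $(N+1)^Q$ possible joint types with $(f(y_i))_i$.
- A joint type in which $g$ has conditional entropy $\eta$ given $f$ accounts for at most $2^{N\eta}$ sequences.

Hence, over the rearrangement,
$$\Pr\big[I(f(U);g(U'))>1/M\big]\le(N+1)^{2Q}2^{-N/M}\le2^{-6MqQ}.$$
There are at most $Mq^{Mn}\le2^{2MqQ}$ pairs $(\varphi,\theta)$. So we can fix $\mu$ such that this mutual information is at most $1/M$ for all of them.

Let $Y$ interleave $w$ independent stationary Markov chains with pair law $\mu$. It has order at most $w\le k$, and $\mathcal L_Y(w)\le\log J$. The symbols strictly between $Y_{1-w}$ and $Y_1$ are independent of that pair. Revealing the phase can only lower the loss, so for every $\varphi$,
$$\begin{aligned}\mathcal L_X^{\rm frag}(Mw)&\ge\sum_{\theta=1}^M H\big(\varphi(U')_\theta\mid\varphi(U')_1^{\theta-1},\varphi(U)_\theta^M\big)\\&\ge\sum_{\theta=1}^M\Big(H\big(\varphi(U')_\theta\mid\varphi(U')_1^{\theta-1}\big)-\frac1M\Big)=\log n-1 .\end{aligned}$$
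Since $\log J\le r+2\log(Mq)+5$, we obtain
$$G_w\ge\log n-r-2\log(Mq)-6>\log n-r-\kappa .$$
Lemma A.1 makes the source ergodic. ∎

### A.3 Proof of Theorem 4.1

The upper bound is (2). For the construction, index words by $\mathbb Z_M$ and regard them as integer vectors.

**Reduction to sums.** It suffices to bound the number of frames of periodic sequences. Indeed, any $x$ has two equal length-$M$ blocks starting at positions $i<i'$ divisible by $M$. Repeating $x_i^{i'-1}$ gives a periodic sequence whose length-$M$ windows all occur in $x$ at the same residues. It therefore keeps every frame of $x$.

So let $x$ have period $LM$, and define $s\in\mathbb Z^M$ by $s_j=\sum_{i=0}^{L-1}x_{j+iM}$. The blocks starting at $\theta,\theta+M,\dots,\theta+(L-1)M$ add up to $\sigma^\theta s$. Thus
$$\theta\text{ is a frame of }x\quad\Longrightarrow\quad\sigma^\theta s\text{ is the sum of the $L$ codewords in that frame}.\tag{3}$$

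For $d\mid M$, put $z_d(s)=\sum_js_je^{2\pi \mathrm{i}j/d}$. Then $z_d(\sigma s)=e^{-2\pi \mathrm{i}/d}z_d(s)$. For $0<\beta\le1$, let $K(\beta)$ be the set of nonzero complex numbers with argument in $[0,2\pi\beta)$. We use two facts:

- For $\beta\le1/2$, the set $K(\beta)$ is closed under addition.
- For $z\ne0$ and integers $1\le a\le g$, exactly $a$ of the $g$ points $ze^{2\pi \mathrm{i}j/g}$ lie in $K(a/g)$.

Let $\tau$ be Euler's totient of $M$. We distinguish two cases.

**Case 1: $(D+1)\tau\ge M$.** Put into $C$ every word $u$ with $z_M(u)\in K(D/M)$. A class on which $z_M\neq0$ has size $M$ and contributes exactly $D$ words.

Next consider a class of size $P$ on which $z_M=0$. Put $a=\lfloor DP/M\rfloor$. If $a\ge1$, fix a representative $u$ and add the $a$ words $\sigma^{\lfloor iP/a\rfloor}u$, $i\in\mathbb Z$. Then $|C|=B(D)$. Since $P/a\ge M/D$, every word $u$ with $z_M(u)=0$ satisfies
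$$t_0<\dots<t_j,\quad \sigma^{t_0}u,\dots,\sigma^{t_j}u\in C\quad\Longrightarrow\quad t_j-t_0\ge\lfloor jM/D\rfloor .\tag{4}$$

If $z_M(s)\ne0$, then (3) gives $z_M(\sigma^\theta s)\in K(D/M)$ for every frame $\theta$. So there are at most $D$ frames.

Suppose instead that $z_M(s)=0$ and that $x$ has $D+1$ distinct frames. A nonempty sum of elements of $K(D/M)$ is nonzero, so every block in these frames has $z_M=0$. List consecutive positions in these frames as $t_0<t_1<\dots<t_{D+1}=t_0+M$. Call a step $t_{i+1}-t_i$ *short* if it is at most $\tau$, and *long* otherwise.

Let $\zeta=e^{2\pi \mathrm{i}/M}$. Subtracting the relations $\sum_{j=t}^{t+M-1}x_j\zeta^j=0$ at $t=t_i$ and $t=t_{i+1}$ gives
$$\sum_{j=t_i}^{t_{i+1}-1}(x_{j+M}-x_j)\zeta^j=0 .$$
Any $\tau$ consecutive powers of $\zeta$ are linearly independent over $\mathbb Q$. Across a short step all these coefficients therefore vanish, and the block at $t_{i+1}$ is the block at $t_i$ rotated by $t_{i+1}-t_i$. By (4), a run of $j$ short steps has total length at least $\lfloor jM/D\rfloor$.

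If all steps are short, then $M\ge\lfloor(D+1)M/D\rfloor>M$, which is impossible. Otherwise there are $c\ge1$ long steps, and we may choose $t_0$ so that the last step is long. The short steps form runs of $j_1,\dots,j_c\ge0$ steps, with $\sum_i j_i=D+1-c$. Then
$$M\ \ge\ c(\tau+1)+\sum_{i}\Big\lfloor \frac{j_iM}{D}\Big\rfloor\ >\ c\tau+(D+1-c)\frac MD\ \ge\ M,$$
where the last inequality uses $\tau\ge M/(D+1)$. This contradiction proves $\deg C\le D$.

**Case 2: $(D+1)\tau<M$.** Let $M$ have $\omega$ distinct prime factors, the largest being $p$. Then
$$D+1<\frac M\tau\le\prod_{i=1}^{\omega}\frac{i+1}{i}=\omega+1,\qquad\omega\le\frac{p+1}2 .$$
It follows that $2D<p$. Let $p^\nu$ be the largest power of $p$ dividing $M$.

We construct a set $\Lambda\subseteq\mathbb Z^M$ with two properties:

1. It contains exactly $\lfloor DP/M\rfloor$ members of each rotation class of size $P$.
2. It is closed under addition.

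Then $C=\Lambda\cap\mathcal X^M$ has $B(D)$ words. By (3) and property 2, each frame $\theta$ has $\sigma^\theta s\in\Lambda$. By property 1, this holds for at most $D$ residues $\theta$.

*Construction.* For $u\in\mathbb Z^M$, let $S(u)=\{d\mid M:z_d(u)\ne0\}$. This set is invariant under rotation. An integer polynomial that vanishes at one primitive $d$th root of unity vanishes at all of them. By Fourier inversion, the class of $u$ therefore has size $\operatorname{lcm}S(u)$, with $\operatorname{lcm}\emptyset=1$.

For a set $S$ of divisors of $M$ and $d\in S$, define
$$a(S)=\Big\lfloor\frac{D\operatorname{lcm}S}{M}\Big\rfloor,\qquad P_d(S)=\operatorname{lcm}\{d'\in S:d'<d\},\qquad g_d(S)=\frac d{\gcd(d,P_d(S))}.$$
If $a(S)\ge1$, then $M/\operatorname{lcm}S\le D<p$, so some element of $S$ is divisible by $p^\nu$. Call the least such element the *pivot*. At the pivot, $p$ divides $g_d(S)$. Put
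$$\beta_d(S)=\begin{cases}a(S)/g_d(S)&\text{if $d$ is the pivot},\\ 1/g_d(S)&\text{otherwise.}\end{cases}$$
Since $2D<p$, we have $\beta_d(S)\le1/2$ whenever $g_d(S)>1$. Let $\Lambda$ consist of all $u$ with $a(S(u))\ge1$ and
$$z_d(u)\in K\big(\beta_d(S(u))\big)\quad\text{for all }d\in S(u).$$

*Property 1.* Let $S=S(u)$, and assume $a(S)\ge1$, since otherwise there is nothing to prove. Impose the conditions on $\sigma^\theta u$ in increasing order of $d$. The conditions before $d$ depend only on $\theta$ modulo $P_d$. Each such residue has $g_d$ lifts modulo $\operatorname{lcm}(P_d,d)$, and these multiply $z_d$ by all the $g_d$th roots of unity. Exactly $g_d\beta_d$ lifts survive. The product of these counts is $a(S)$.

*Property 2.* Let $u,v\in\Lambda$ and $S'=S(u)\cup S(v)$. We first show that
$$\beta_d(S)\le\beta_d(S')\qquad\text{for }S\in\{S(u),S(v)\}\text{ and }d\in S .$$
We have $a(S)\le a(S')$, and $g_d(S')$ divides $g_d(S)$. This proves the inequality unless $d$ is the pivot of $S$ but not of $S'$. In that case $p^\nu\mid P_d(S')$, so $p$ divides $g_d(S)$ but not $g_d(S')$. Hence
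$$\beta_d(S)\le \frac{D}{p\,g_d(S')}\le\beta_d(S').$$

Consequently $z_d(u+v)\in K(\beta_d(S'))$ for every $d\in S'$ with $g_d(S')>1$. In particular, these coefficients are nonzero. So $S(u+v)$ is obtained from $S'$ by deleting only elements with $g_d(S')=1$. Each deleted element divides the least common multiple of the smaller elements. The deletion therefore leaves $a$, the pivot and all remaining $\beta_d$ unchanged. The remaining elements with $g_d=1$ have $\beta_d=1$, so their conditions hold automatically. Thus $u+v\in\Lambda$. ∎

### A.4 Proof of Theorem 4.2

Identify symbols with their codewords. For $C_0\subseteq C$ with $|C_0|\ge2$, the *lazy source* on $C_0$ repeats its current symbol with probability $1-\rho$. Otherwise it moves to a uniformly chosen different element of $C_0$.

**Lemma A.3.** Let $(U,U')$ be a uniform pair of distinct words of $C_0$, and let $T$ be the first phase at which they differ. For $w\ge2$ and $0<\rho<1$, the lazy source satisfies
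$$G_w\ge\rho(1-\rho)^{w-1}\Big(\mathbb E\log m_{C_0}(U)-H(T)+\log(1-\rho)\Big).$$

*Proof.* Write $W=W_{Mw}$ and $Z=\mathbf 1\{X_\Theta\ne X_{\Theta-M}\}$. Let $E$ be the event that $Y_{1-w}=\dots=Y_0$ and $X_j=X_{j-M}$ for $1\le j<\Theta$. This event is determined by $\Theta$ and the fragments before $X_\Theta$. The source has order one and $w\ge2$, so $M\,H(X_\Theta\mid W,\mathbf 1_E,\Theta)=h$. Therefore
$$G_w\ge M\,I(\Theta;X_\Theta\mid W,\mathbf 1_E)\ge M\Pr(E)\,I(\Theta;Z\mid W,E).$$
Write the last mutual information as an average of divergences, and keep only those with $Z=1$:
$$G_w\ge M\Pr(E,Z=1)\ \mathbb E\Big[\log\frac{\Pr(\Theta\mid W,E,Z=1)}{\Pr(\Theta\mid W,E)}\ \Big|\ E,Z=1\Big].$$

The prefactor equals $\rho(1-\rho)^{w-1}$. Given $E$ and $Z=1$, the triple $(Y_0,Y_1,\Theta)$ is distributed as $(U,U',T)$. So the numerator contributes at least $-H(T)$.

On $E$, the window is a segment of the periodic repetition of $Y_0$. Exactly $m_{C_0}(Y_0)$ pairs of a codeword and a phase produce this window, and their phases are distinct. The probabilities of these pairs, jointly with $E$, differ only through the chance that the current prefix repeats. That chance lies in $[1-\rho,1]$. Hence
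$$\Pr(\Theta\mid W,E)\le\frac1{(1-\rho)\,m_{C_0}(Y_0)},$$
which completes the proof. ∎

Suppose $n>\lambda_q(M)=B(1)$. By (2), every code has a word $u$ with $m_C(u)\ge2$. If $u$ is primitive, let $v$ be another rotation of $u$ in $C$. Otherwise let $v$ be any other codeword. For $C_0=\{u,v\}$, we have $H(T)=0$ and $\mathbb E\log m_{C_0}(U)\ge1/2$. Taking $\rho=1/(4w)\le1/8$ gives
$$G_w\ge\frac1{4w}\cdot\frac34\cdot\Big(\frac12+\log\frac78\Big)\ge\frac1{20w}.$$

Suppose $n\le\lambda_q(M)$. Take $n$ words from a code of degree one. Lemma A.2 gives $G_w=0$ for all large $w$, for every source.

For odd $M$, Eastman (1965) constructed $\lambda_q(M)$ words such that none occurs at a misaligned position in a concatenation of two of them. With this code, any $2M-1$ consecutive fragments determine the phase. Both terms of (1) then vanish for $w>k$. ∎

### A.5 Proof of Theorem 4.3

**Part (a).** Put $t=\lfloor M/4\rfloor$ and $d=\lceil2\Delta\rceil$. We construct a code such that, in any sequence, at most $4d$ of any $M$ consecutive positions start a codeword. If $d>t$, then $M<4d$ and every code qualifies. So assume $d\le t$.

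Given an order on $\mathcal X^{t+1}$, call a word of length $3t+1$ a *marker* if its central subword of length $t+1$ is strictly smaller than the other $2t$ such subwords. Two markers cannot start at distance between $1$ and $t$, since each central subword would be smaller than the other.

In a uniform word, two given subwords of length $t+1$ coincide with probability $q^{-t-1}$, even if they overlap. The central one therefore differs from all the others with probability at least $1-2tq^{-t-1}\ge1/2$. Averaging over orders, some order makes the fraction of markers at least $1/(4t+2)\ge1/(2M)$.

Take the words of length $M$ in which a marker starts at one of the first $d$ positions. These $d$ events are disjoint, so there are at least $dq^M/(2M)\ge n$ such words. At most four markers start in any $M$ consecutive positions. Summing over the $d$ offsets gives the required bound $4d$.

For $N\ge2M-1$ we thus have $F(N)\le\log(4d)\le\log(1+\Delta)+3$. The loss $\mathcal L_X^{\rm frag}(N)$ is nonincreasing in $N$. Summing Lemma A.2 over $M(k+1)\le N<Mw$ gives
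$$(w-k-1)\,G_w\le F(M(k+1))\le\log(1+\Delta)+3 .$$

**Part (b).** Fix any code $C$ of size $n$, and put $b=\lfloor\log\Delta\rfloor-5$. Both $b$ and $M\ge\Delta$ are large when $\Delta_0$ is large.

*Step 1: many words share the same frames.* For $u\in\mathcal X^M$, let
$$\mathcal A(u)=\{0\le j\le\lfloor M/2\rfloor:\sigma^ju\in C\}.$$
For uniform $u$, we have $\mathbb E|\mathcal A(u)|\ge\Delta/2$. Hence $|\mathcal A(u)|\ge\Delta/4\ge2^b$ with probability at least $\Delta/(4M)\ge1/M$.

Since $2^b\le M/32$, there are at most $\binom M{2^b}\le2^{M/4}$ sets of $2^b$ offsets. So one such set $\mathcal T$ satisfies $\Pr[\mathcal T\subseteq\mathcal A(u)]\ge2^{-M/4}/M$. By averaging, there is a prefix $\alpha$ of length $\lfloor M/2\rfloor$ with at least $2^{M/4}/M$ completions $v$ such that $\mathcal T\subseteq\mathcal A(\alpha v)$.

A nonprimitive word that begins with $\alpha$ is determined by its period, so there are at most $M$ of them. Discard these, and keep at most one word $\alpha v$ from each rotation class. At least $2^{M/4}/M^2-1$ completions remain. For large $M$, this exceeds
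$$R:=(2^{b+1}+1)^b\le M^{\log M}.$$
Keep $R$ completions and identify them with $\mathbb Z_R$. The words $\sigma^j(\alpha v)$, for $j\in\mathcal T$ and $v\in\mathbb Z_R$, are distinct codewords.

*Step 2: the source.* Identify $\mathcal T$ with $\mathbb F_2^b$, and draw $S\in\mathcal T$ uniformly, once for all time. Put
$$m=w-k,\qquad\varepsilon=b^{-1/3},\qquad\gamma=\frac{1-\varepsilon}{m+1}.$$
Given $S$, let the variables $\xi_i$ be independent, each consisting of $b$ independent slots. A slot is blank with probability $1-\gamma$. Otherwise it contains $(a,\langle a,S\rangle)$ for a uniform $a\in\mathbb F_2^b$. There are $R$ possible values of $\xi_i$, which we also identify with $\mathbb Z_R$.

Let $V_i=V_{i-k}+\xi_i$ in $\mathbb Z_R$. We take the stationary version, in which any $k$ consecutive values are uniform and independent of $S$ and of the later increments. Let $Y_i$ be the symbol with codeword $\sigma^S(\alpha V_i)$. Since $Y_i$ determines $(S,V_i)$, this source is stationary and Markov of order at most $k$, with $\mathcal L_Y(w)=H(\xi_1\mid S)$. Lemma A.1 allows us to use it although it is not ergodic.

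The offset $S$ is at most the length of $\alpha$. The fragments of $Y$ are therefore the stream $\cdots\alpha V_0\,\alpha V_1\cdots$ shifted by $S$. This shift disappears when the phase is randomized, so the two streams have the same fragmented loss. Nonnegativity of the gap, applied to the stationary source $V$ and the map $v\mapsto\alpha v$, gives
$$\mathcal L_X^{\rm frag}(Mw)\ge H(V_1\mid V_{1-w}^0)=H(\xi_{m+1}\mid\xi_1^m).$$
Hence $G_w\ge I(S;\xi_{m+1}\mid\xi_1^m)$.

*Step 3: the information in one symbol.* Given any collection of slots, $S$ is uniform on an affine subspace. So $I(S;\xi_{m+1}\mid\xi_1^m)$ is the expected number of slots of $\xi_{m+1}$ whose vector lies outside the span of all earlier vectors.

Fix one such slot. The number of earlier nonblank slots has mean at most $(1-\varepsilon)b$ and variance at most $b$. By Chebyshev's inequality, it exceeds $(1-\varepsilon/2)b$ with probability at most $4/(\varepsilon^2b)=4\varepsilon$. When it does not, a fresh vector lies in the span with probability at most $2^{-\varepsilon b/2}\le\varepsilon$. Thus
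$$G_w\ge b\gamma(1-5\varepsilon)\ge\frac{b-6b^{2/3}}{m+1}.$$
Since $\log\Delta-6\le b\le\log\Delta$, part (b) follows for large $\Delta_0$.

**Part (c).** Use the lazy source on all of $\mathcal Y$ with $\rho=1/w$. It does not depend on $\varphi$, and $\rho(1-\rho)^{w-1}\ge1/(ew)$.

A class of size $P$ that meets $C$ contributes $P/M$ to $\sum_{u\in C}1/m_C(u)$. Hence $\mathbb E[1/m_C(U)]\le q^M/(nM)=1/\Delta$. Jensen's inequality gives $\mathbb E\log m_C(U)\ge\log\Delta$.

At most $q^{M-j}$ words share a prefix of length $j$, so $\Pr(T>j)\le\min(1,2^{r-j})$. Therefore $\mathbb ET\le r+3$. The geometric law maximizes entropy for a given mean, so $H(T)\le\log(e(r+3))$. Finally, $\log(1-\rho)\ge-1$. Lemma A.3 and $G_w\ge0$ now give the claim. ∎

### A.6 Proof of Theorem 4.4

**Upper bound.** If $D_n\le M/2$ or $D_n\ge M-1$, Theorem 4.1 and the paragraph after it supply $n$ words of degree at most $D_n$. Lemma A.2 then gives $A_N\le F(N)\le\log D_n$ for large $N$. In the remaining cases, $A_N\le\log M<\log D_n+1$.

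**Lower bound.** Fix a code $C$ and $N\ge M(k+1)$. By (2), some $u\in C$ has $m_C(u)\ge D_n$. Fix another codeword $v$. Let $\mu_0$ be uniform on the pairs $(y,y)$ in which $y\in C$ is a rotation of $u$. Consider the stationary first-order chain with symmetric pair law
$$\mu_\varepsilon=(1-2\varepsilon-\varepsilon^2)\mu_0+\varepsilon\big(\delta_{(u,v)}+\delta_{(v,u)}\big)+\varepsilon^2\,\mathrm{Unif}(C^2).$$
It is ergodic for small $\varepsilon>0$.

At $\varepsilon=0$, each possible window arises from $m_C(u)$ equally likely phases. By continuity, $F(N)\to\log m_C(u)$ as $\varepsilon\to0$.

It remains to show that $F(\infty)=0$ for small $\varepsilon>0$. Call position $j$ a *break* if $X_j\ne X_{j-M}$ and $X_i=X_{i-M}$ for $j-M<i<j$. Let $\theta_0$ be the first phase at which $u$ and $v$ differ.

Three consecutive symbols $u,u,v$ produce a break at phase $\theta_0$. Such a break therefore has probability at least $(1-o(1))\varepsilon$. A break at any other phase needs a change of symbol other than $u\leftrightarrow v$, so it has probability at most $\varepsilon^2$.

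By the ergodic theorem, phase $\theta_0$ is almost surely the unique residue class with the highest frequency of breaks in the infinite past. That past thus determines $\Theta$, and martingale convergence gives $F(\infty)=0$. By Lemma A.2,
$$\sup_YA_N(\varphi,Y)\ge\log m_C(u)\ge\log D_n .\qquad\blacksquare$$
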